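# Who Should Choose the Queries of a Scoring Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, strictly proper scoring rule on $n$ states must query the reported distribution $\Omega(n)$ times if its queries are fixed in advance, but only twice if it may toss coins. We ask what happens when the queries are chosen by one of the two parties to the payment, after the outcome is known and to that party's own advantage.

If the expert chooses, we prove that at least $\sqrt n/3$ queries are necessary. If the decision maker who pays her chooses, we show that five queries suffice for every $n$, and that two do not suffice for large $n$. Our five-query rule is deterministic, bounded, and strictly proper on all distributions. It is evaluated by maximization instead of summation, and it never uses the normalizing constant of the report.

## 1 Introduction

**A motivating example** A decision maker buys from an expert a forecast $\mathcal X$ of the finishing order of a race. When the true order $\omega$ is known, he owes her a reward $S(\mathcal X,\omega)$. The payment is enforced by an arbiter, such as a court or a smart contract. Both parties know $\mathcal X$. The arbiter holds only a Merkle commitment to it [8], and can inspect only a few of its entries.

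**The role of the coin** Let $\Omega$ be a set of $n\ge2$ states. A scoring rule is *strictly proper* if, for all distributions $\mathcal D\neq\mathcal X$,
$$\sum_\omega \mathcal D(\omega)S(\mathcal D,\omega)>\sum_\omega \mathcal D(\omega)S(\mathcal X,\omega).$$
It is *individually rational* if its rewards are nonnegative real numbers. Azar and Micali [2] proved that a deterministic rule with both properties, whose queries depend only on $\omega$, makes at least $n/4$ queries. They also showed that the two-query reward
$$\tfrac2n\mathcal X(\omega)-\mathcal X(\alpha)^2+1 \tag{1}$$
has both properties when $\alpha$ is a uniformly random state.

Both parties have money at stake in the choice of $\alpha$, so (1) requires a coin that both trust. Can we instead let one of them choose the queries, and design the reward with that party's self-interest in mind?

### 1.1 Two Ways to Settle a Contract

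We consider the following interaction.

1. The expert commits to a distribution $\mathcal X$ and discloses it to the decision maker.
2. A state $\omega$ is drawn from the true distribution $\mathcal D$.
3. A designated party selects at most $k$ states.
4. The arbiter queries $\mathcal X$ at these states and computes the reward.

If the designated party is the expert, she makes the reward as large as she can. If it is the decision maker, he makes it as small as he can. We want the resulting reward to be strictly proper and individually rational. We count only the arbiter's queries, and return to the cost of selecting them in Section 5.2.

### 1.2 Our Results

Our first theorem shows that a contract settled by the expert needs at least $\sqrt n/3$ queries. This is exponential in the number of bits that describe a state. The theorem assumes no continuity or symmetry of the reward.

Our second theorem shows that a contract settled by the decision maker needs only five queries. Thus the payer's wish to pay less can replace the trusted coin.

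| Queries chosen by | Number of queries needed |
|---|---|
| a list fixed in advance | at least $n/4$ [2] |
| a trusted coin | at most $2$ [2] |
| the expert | at least $\sqrt n/3$ (Theorem 1) |
| the decision maker | at most $5$ (Theorem 2), and at least $3$ for $n>90$ (Proposition 1) |

The new rule is also of interest without an arbiter. It can be computed exactly in polynomial time for a standard family of distributions over rankings whose normalizing constants are #P-hard.

## 2 Prior Work

### 2.1 Local Scoring Rules

Apart from [2], the closest work is that of Dawid, Lauritzen and Parry [4], who study rules that query the neighbors of $\omega$ in a fixed graph. Their Example 4.1 builds a rule from ratios of probabilities along the edges of a path. Such a rule is not strictly proper on distributions whose support is disconnected in the graph. We use one of their edge terms, but our graph depends on the report. The difficulty is to keep the expert from profiting by changing the graph. Our Lemma 3 is a nonsmooth analogue of their Lemma 5.1.

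Our graph is Vuillemin's Cartesian tree [12] of the report. The term that prevents manipulation is the vertex assigned to this tree in Loday's realization of the associahedron [7].

### 2.2 Evidence from Interested Parties

Glazer and Rubinstein [5] study persuasion by a speaker who can present only a little evidence. Akbarpour and Li [1] study auctions that a self-interested auctioneer is willing to run as promised. Our two complexity measures are one-sided, real-valued versions of certificate complexity [3]. In our setting the function to be certified is not given, and may be any strictly proper, individually rational rule. We know of no earlier bounds for this problem.

## 3 An Impossibility Theorem

We begin by formalizing the interaction of Section 1.1.

**Definition 1.** *A $k$-query contract specifies, for each state $\omega$, a finite nonempty menu of pairs $(Q,h)$, where $Q\subseteq\Omega$, $|Q|\le k$ and $h:[0,1]^Q\to\mathbb R$. When* settled by the expert, *it induces the scoring rule*
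$$S(\mathcal X,\omega)=\max_{(Q,h)}h(\mathcal X|_Q).$$
*When* settled by the decision maker, *it induces the corresponding minimum.*

If $(Q,h)$ attains the maximum, then
$$S(\mathcal Y,\omega)\ge S(\mathcal X,\omega)\quad\text{for every distribution }\mathcal Y\text{ with }\mathcal Y|_Q=\mathcal X|_Q. \tag{2}$$
We call $Q$ a *certificate* for $(\mathcal X,\omega)$. When the decision maker settles, the inequality is reversed. Our lower bounds use only the existence of certificates, so they also apply to a deterministic arbiter who queries adaptively after receiving an arbitrary message from the designated party.

**Theorem 1.** *If a $k$-query contract settled by the expert induces a strictly proper and individually rational scoring rule, then $k\ge\sqrt n/3$.*

### 3.1 Facts from Convex Analysis

Let $S$ be strictly proper and individually rational. Write $\delta_a$ for the point mass at $a$, and $|z|$ for the sum of the coordinates of $z$. For nonzero $z\ge0$, put $S_a(z)=S(z/|z|,a)$, and let $S(z)$ be the vector of these rewards. Properness gives $0\le S_a(z)\le S_a(\delta_a)$, so $S$ is bounded.

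Hence $G(z)=\sup_{\mathcal X}z\cdot S(\mathcal X)$ is a convex, Lipschitz, positively homogeneous function on $\mathbb R^\Omega$. For nonzero $z\geq 0$, properness says that $G(z)=z\cdot S(z)$ and that $S(z)$ is a subgradient of $G$ at $z$ (see [6]).

**Lemma 1** (Rockafellar [9, Sections 24–25]; Alexandrov, see [11, Theorem 14.25]). *Let $F:\mathbb R^m\to\mathbb R$ be convex.*

1. *If $\partial_aF(z)$ exists and $z_j\to z$, then the $a$-th coordinates of any subgradients at $z_j$ converge to $\partial_aF(z)$.*
2. *At almost every $z$, the function $F$ is differentiable, and there is a matrix $H$ such that all subgradients at $z+v$ equal $\nabla F(z)+Hv+o(\|v\|)$.*

In particular, $S_a$ is continuous wherever $\partial_aG$ exists. By homogeneity, when part 2 is applied to $G$ restricted to a set of coordinates, it holds at almost every distribution on those coordinates. Below, derivatives of nonsmooth functions are taken in the sense of generalized functions.

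### 3.2 The Rule Near a Sparse Distribution

This subsection treats both ways of settling. Changes for the decision maker are given in brackets.

Fix $T\subseteq\Omega$ of size $s>2k$. For each distribution $\mathcal X$ with support $T$, choose certificates for the pairs $(\mathcal X,a)$, $a\in T$. There are finitely many possible families of certificates. So a single family $(Q_a)_{a\in T}$ works on a dense subset $P$ of some nonempty, relatively open set $O$ of such distributions. Define
$$W=\Omega\setminus\Big(T\cup\bigcup_{a\in T}Q_a\Big),\qquad U=\{d\in T: d\in Q_a\text{ for fewer than }s-k\text{ states }a\in T\}.$$
Counting gives
$$|W|\ge n-s-sk,\qquad |T\setminus U|\le \frac{sk}{s-k}. \tag{3}$$

We regard $x\in\mathbb R^T$ as a vector that vanishes outside $T$, and write $t=t(x)=1-|x|$ for its missing mass. Let $B\subset(0,\infty)^T$ be an open ball centered in $O$, so small that $x+t\delta_d\in O$ and $|t|\le x_d$ for all $x\in B$ and $d\in T$. Let $B^0$ and $B^+$ be the parts of $B$ where $t=0$ and $t>0$.

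For $a\in T$ and $x\in B\cup O$, let $g_a(x)$ be the largest [smallest] limit of $S_a(\mathcal X_j)$ over sequences $\mathcal X_j\in P$ with $\mathcal X_j|_{Q_a}\to x|_{Q_a}$. This function is bounded and semicontinuous, and it depends only on the coordinates in $Q_a$. It is the reward that the certificate $Q_a$ guarantees.

**Lemma 2.** *We have $g_a=S_a$ almost everywhere on $O$. Moreover, suppose that $x\in B^+$, that $y\ge0$ is supported on $W$ with $|y|=t(x)$, and that $\partial_aG(x+y)$ exists. Then $S_a(x+y)\ge g_a(x)$ $[\,S_a(x+y)\le g_a(x)\,]$.*

*Proof.* Let $\mathcal Y=x+y$, and take a sequence $\mathcal X_j$ whose rewards tend to $g_a(x)$ as in the definition. Overwrite $\mathcal Y$ on $Q_a$ with $\mathcal X_j$, and restore total mass one at a state of $T\setminus Q_a$. For large $j$ this gives distributions $\mathcal Y_j\to\mathcal Y$. By (2), $S_a(\mathcal Y_j)\ge S_a(\mathcal X_j)$ $[\le]$. Continuity of $S_a$ at $\mathcal Y$ proves the second claim.

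The same argument applies with $y=0$ to almost every $x\in O$. For such $x$, a sequence in $P$ converging to $x$ gives the opposite inequality. ∎

Put $L(x)=\sum_{a\in T}x_ag_a(x)$.

**Lemma 3.** *There is a constant $\lambda$ such that, on $B$ and for all $d,d'\in U$,*
$$\partial_dL-g_d=\sum_{a\in T}x_a\partial_dg_a=\lambda,\qquad \partial_dg_{d'}=\partial_{d'}g_d.$$

*Proof.* Let $c_a=\sum_{j\in T}x_j\partial_jg_a$. We first claim that
$$\partial_ig_a-c_a=\partial_ag_i-c_i\quad\text{on }B,\text{ for all }a,i\in T. \tag{4}$$
On the cone over $O$ we have $\partial_aG(z)=g_a(z/|z|)$ almost everywhere. The chain rule and the identity $\partial_i\partial_aG=\partial_a\partial_iG$ give (4) composed with $z\mapsto z/|z|$. Now (4) involves only the coordinates in $R=(Q_a\cup Q_i)\cap T$, and $R\ne T$. The map $z\mapsto z|_R/|z|$ is therefore a submersion, and its image contains $x|_R$ for every $x\in B$. This proves (4).

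Fix $d\in U$ and $a\in T$. By the definition of $U$, some $i\in T$ satisfies $i\notin Q_a$ and $d\notin Q_i$. For this $i$, (4) reads $c_a=c_i-\partial_ag_i$, and the right side does not depend on $x_d$. Thus $\partial_dc_a=0$.

Let $\lambda_i=\sum_ax_a\partial_ig_a=\partial_iL-g_i$. By (4),
$$\lambda_i=t\,c_i+\sum_ax_ac_a. \tag{5}$$
Hence $\partial_d\lambda_i=c_d-c_i$. On the other hand, (4) also gives
$$\partial_i\lambda_d-\partial_d\lambda_i=\partial_dg_i-\partial_ig_d=c_i-c_d.$$
So $\partial_i\lambda_d=0$ for every $i$, and $\lambda_d$ is constant. For $d'\in U$ we then get $c_d-c_{d'}=\partial_d\lambda_{d'}=0$. Both claims now follow from (4) and (5). ∎

We next place the missing mass on $W$. For a distribution $\nu$ on $W$, $x\in B^+$ and $a\in T$, define
$$e_a^\nu(x)=S_a(x+t\nu)-g_a(x),\qquad f^\nu(x)=\frac1t\sum_{a\in T}x_ae^\nu_a(x),\qquad \sigma^\nu(x)=\nu\cdot S(x+t\nu),$$
and
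$$A^\nu(x)=\sigma^\nu(x)+f^\nu(x)=\frac{G(x+t\nu)-L(x)}{t}.$$
By Lemma 2, $e_a^\nu$ and $f^\nu$ are nonnegative [nonpositive] almost everywhere. We say that $x\in B^+$ tends to $\bar x\in B^0$ *nontangentially* if $x\to\bar x$ and $\|x-\bar x\|=O(t(x))$.

**Lemma 4.**

1. *For $d\in U$, we have $t\,\partial_dA^\nu=f^\nu+e_d^\nu-\lambda$ on $B^+$.*
2. *There is a null set $N\subset B^+$ such that, for almost every $\bar x\in B^0$, the function $f^\nu(x)$ has a finite limit $\gamma(\bar x)$ as $x\to\bar x$ nontangentially outside $N$. This limit does not depend on $\nu$.*

*Proof.* By Lemma 3,
$$\partial_d(tA^\nu)=S_d(x+t\nu)-\sigma^\nu-g_d-\lambda=e_d^\nu-\sigma^\nu-\lambda.$$
Since $\partial_dt=-1$, part 1 follows.

For part 2, write $tf^\nu(x)=G(x)-L(x)-\beta(x)$, where
$$\beta(x)=G(x)-G(x+t\nu)+t\sigma^\nu(x).$$
Let $\bar x$ be a point where part 2 of Lemma 1 holds for $G|_{\mathbb R^T}$, with matrix $H$. Choose $d(a)\in T\setminus Q_a$ for each $a$. Outside a null set $N$ we have $g_a(x)=S_a(x+t\delta_{d(a)})$, and so
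$$G(x)-L(x)=\sum_ax_a\big(S_a(x)-S_a(x+t\delta_{d(a)})\big)=-t\sum_a\bar x_aH_{a,d(a)}+o(t).$$

It remains to show that $\beta(x)=o(t)$. The subgradient inequality at $x+t\nu$ gives
$$0\le\beta(x)\le G(x)-2G(x+t\nu)+G(x+2t\nu).$$
Since $S_a$ is continuous at $\bar x$ for $a\in T$, for $j=0,1,2$ we have
$$G(x+jt\nu)=G(\bar x+jt\nu)+(x-\bar x)\cdot S(\bar x)+o(t).$$
Since $G$ is convex and Lipschitz, it has a finite one-sided derivative at $\bar x$ in direction $\nu$. The second difference above is therefore $o(t)$. ∎

### 3.3 Proof of Theorem 1

Clearly $k\ge1$. Suppose that $n>9k^2$, and take $s=3k$. By (3), $|W|>sk$ and $|U|>k$.

**Step 1: $\gamma=0$ almost everywhere.** The idea is that a certificate sees little of a mass that is spread evenly over $W$. Let $\mu_K$ be the uniform distribution on $K$, and let $\kappa=k/|W|$.

Given $x\in B^+$ near $B^0$'s point $\bar x$, and given $a\in T$, let $Q$ be a certificate for $(x+t\mu_W,a)$. Choose $K\subseteq W$ of size $k$ containing $Q\cap W$, and choose $d\in T\setminus(Q\cup Q_a)$. Put $x'=x+(1-\kappa)t\delta_d$, so that $t(x')=\kappa t$.

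The distribution $x'+\kappa t\mu_K$ agrees with $x+t\mu_W$ on $Q$, and $g_a(x')=g_a(x)$. By (2) and the nonnegativity of the functions $e_i^{\mu_K}$, for almost every such $x$,
$$x_ae_a^{\mu_W}(x)\le x'_ae_a^{\mu_K}(x')\le\kappa t\,f^{\mu_K}(x').$$
Sum over $a$, divide by $t$, and let $x\to\bar x$ nontangentially. There are finitely many choices of $(K,d)$, and each $x'$ also tends to $\bar x$ nontangentially. Lemma 4 gives $0\le\gamma\le s\kappa\gamma$. Since $s\kappa<1$, we get $\gamma=0$.

**Step 2: $\lambda=0$.** From now on fix $b\in W$ and $d_0\in U$, take $\nu=\delta_b$, and drop the superscript. For every $d\in T$ we have $0\le e_d\le tf/x_d\le f$ almost everywhere.

On almost every line $x=\bar x-\tau\delta_{d_0}$, Lemma 4 and Step 1 show that $\tau\,dA/d\tau\to\lambda$ as $\tau\to0$, while $A=\sigma+f$ stays bounded. This forces $\lambda=0$. Consequently
$$f/t\le\partial_dA\le 2f/t\qquad\text{for all }d\in U. \tag{6}$$

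**Step 3: applying strict properness.** Let $B'$ be the ball concentric with $B$ and of half its radius. Let $u>0$ be less than a quarter of the radius of $B$.

Given $x\in B'\cap B^+$, let $Q$ be a certificate for $(x+t\delta_b,b)$. Choose $d\in U\setminus Q$ and $b'\in W\setminus(Q\cup\{b\})$. Put $x''=x-2u\delta_d$, and consider the true distribution and the false report
$$\mathcal D=x''+(t+2u)\delta_b,\qquad \mathcal Z=x''+t\delta_b+2u\delta_{b'}.$$
By (2), $S_b(\mathcal Z)\ge\sigma(x)$. For fixed $d$ and $b'$, the pair $(x,u)$ gives affine coordinates on the distributions over $T\cup\{b,b'\}$. So we may fix $u$ such that, for almost every $x$, Lemma 2 gives $S_a(\mathcal Z)\ge g_a(x'')$ for all $a\in T$. Strict properness then yields
$$L(x'')+(t+2u)\sigma(x)\le\mathcal D\cdot S(\mathcal Z)<G(\mathcal D)=L(x'')+(t+2u)A(x'').$$

By (6), $A$ is nondecreasing in direction $2\delta_d-\delta_{d_0}$ on the convex set $B^+$. Hence $A(x'')\le A(x-u\delta_{d_0})$ almost everywhere. We conclude that
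$$A(x)-f(x)<A(x-u\delta_{d_0})\qquad\text{for almost every }x\in B'\cap B^+. \tag{7}$$

**Step 4: the contradiction.** Restrict to a typical line $x=\bar x-\tau\delta_{d_0}$ with $\bar x\in B'\cap B^0$. By (6), $A$ agrees almost everywhere on this line with a locally absolutely continuous function $\phi(\tau)$ that satisfies $-\tau\phi'\ge f\ge0$. By (7),
$$\phi(\tau)-f(\tau)<\phi(\tau+u)\qquad\text{for almost every small }\tau.$$
Letting $\tau\to0$ and using Step 1 gives $\phi(0+)\le\phi(u)$. So the nonincreasing function $\phi$ is constant on $(0,u]$, and $f=0$ almost everywhere there. The displayed inequality now says that $\phi(\tau)<\phi(\tau+u)$, which is impossible. ∎

**A remark on tightness** The square root arises because we need states outside $3k$ certificates of size $k$. We do not know whether the expert can settle any such contract with $o(n)$ queries.

## 4 Trying to Keep Two Queries

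The simplest way to involve the decision maker is to let him choose $\alpha$ in (1). He will choose a mode of $\mathcal X$. An expert who is certain of the outcome then earns $2/n$ by saying so, and $1+1/n^2$ by reporting the uniform distribution. No other two-query formula repairs this.

**Proposition 1.** *If $n>90$, no two-query contract settled by the decision maker induces a strictly proper and individually rational scoring rule.*

The proof, which reuses Section 3.2, is in Appendix A.

## 5 A New Scoring Rule

Three more queries are enough.

**Theorem 2.** *For every $n$ there is a five-query contract, with rewards in $[2,(n+1)^2+2]$, whose settlement by the decision maker induces a strictly proper rule $S$. More precisely, for all distributions $\mathcal D$ and $\mathcal X$,*
$$\sum_\omega\mathcal D(\omega)\big(S(\mathcal D,\omega)-S(\mathcal X,\omega)\big)\ge\frac{\|\mathcal D-\mathcal X\|_1^2}{4n^2}. \tag{8}$$

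### 5.1 Proof of Theorem 2

Let $\Omega=\{1,\dots,n\}$. Say that $a$ is *heavier* than $b$ if $\mathcal X(a)>\mathcal X(b)$, or if $\mathcal X(a)=\mathcal X(b)$ and $a<b$. Add two sentinels $0$ and $n+1$, which have weight $+\infty$ and need no query.

> **Five-Query Contract**
>
> Given the report $\mathcal X$ and the realized state $\omega$:
>
> 1. The decision maker names $\ell<\omega<r$ in $\{0,\dots,n+1\}$. He may also name a state $\alpha$ with $\ell<\alpha<\omega$, and a state $\beta$ with $\omega<\beta<r$. An omitted state contributes zero to (9).
> 2. Query $\mathcal X$ at $\omega,\ell,r,\alpha,\beta$. If $\mathcal X(\omega)=0$, pay $2$ and stop.
> 3. Check that $\ell$ and $r$ are heavier than $\omega$, and that $\omega$ is heavier than $\alpha$ and $\beta$, if named. If the check fails, pay $(n+1)^2+2$. Otherwise pay
> $$4(\omega-\ell)(r-\omega)+\frac{2\mathcal X(\omega)}{\min\{\mathcal X(\ell),\mathcal X(r)\}}-\frac{\mathcal X(\alpha)^2+\mathcal X(\beta)^2}{\mathcal X(\omega)^2}. \tag{9}$$

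**The decision maker's choice.** When the check passes, the last two terms of (9) together lie in $[-2,2]$. The first term is a multiple of $4$ in $[4,(n+1)^2]$. This proves the stated range.

It also shows that it is optimal to name the *nearest* heavier states $\ell(\omega)$ and $r(\omega)$ on the two sides of $\omega$, since any other valid choice raises the first term by at least $4$. Given these, it is optimal to name the heaviest states of the open intervals $(\ell(\omega),\omega)$ and $(\omega,r(\omega))$, whenever they are nonempty. These choices determine $S$.

The *Cartesian tree* of an interval has the heaviest state as its root, and the Cartesian trees of the two remaining intervals as its subtrees. Consider the Cartesian tree of $\Omega$. By induction on depth, the subtree at $\omega$ occupies the interval $(\ell(\omega),r(\omega))$. Unless $\omega$ is the root, one endpoint of this interval is its parent $p(\omega)$, and the other is a higher ancestor or a sentinel. The optimal $\alpha$ and $\beta$ are its children.

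For a report with full support, put $\rho_c=\mathcal X(c)/\mathcal X(p(c))$, with $\rho_c=0$ at the root. Then
$$S(\mathcal X,\omega)=4(\omega-\ell(\omega))(r(\omega)-\omega)+2\rho_\omega-\sum_{c:\,p(c)=\omega}\rho_c^2. \tag{10}$$

**Moving toward the truth.** Let $v=\mathcal D-\mathcal X$, and for $0\le\theta\le1$ let
$$\mathcal Y=\mathcal X+\theta v,\qquad \psi(\theta)=\sum_\omega\mathcal D(\omega)S(\mathcal Y,\omega).$$
Assume for now that $\mathcal D$ and $\mathcal X$ each have distinct positive entries, and that for each $\theta$ at most one pair of entries of $\mathcal Y$ is tied. We show that $\psi$ increases between ties and never jumps down at a tie.

**Between ties.** Here the tree of $\mathcal Y$ is fixed. Call its root $o$. By (10),
$$\psi(\theta)=\text{constant}+\sum_{c\ne o}\big(2\mathcal D(c)\rho_c-\mathcal D(p(c))\rho_c^2\big).$$
Put $w_a=v(a)/\mathcal Y(a)$. Since $\mathcal D=\mathcal Y+(1-\theta)v$, we have
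$$\rho_c'=\rho_c(w_c-w_{p(c)}),\qquad \mathcal D(c)-\rho_c\mathcal D(p(c))=(1-\theta)\mathcal Y(c)(w_c-w_{p(c)}).$$
Therefore $\psi'(\theta)=2(1-\theta)q$, where
$$q=\sum_{c\ne o}\frac{\mathcal Y(c)^2}{\mathcal Y(p(c))}(w_c-w_{p(c)})^2.$$

Fix a state $a$, and let $c$ range over the nonroot states on the path from $a$ to $o$. Probabilities increase along this path, so the Cauchy–Schwarz inequality gives
$$|v(a)-\mathcal Y(a)w_o|\le\sum_c\mathcal Y(c)\,|w_c-w_{p(c)}|\le\Big(q\sum_c\mathcal Y(p(c))\Big)^{1/2}\le\sqrt q.$$
The numbers $v(a)-\mathcal Y(a)w_o$ sum to $-w_o$. Hence $|w_o|\le n\sqrt q$ and $\|v\|_1\le2n\sqrt q$. It follows that
$$\psi'(\theta)\ge2(1-\theta)\frac{\|v\|_1^2}{4n^2}. \tag{11}$$

**At a tie.** Suppose that the states $a<b$ tie at the value $h$. While $\ell(\omega)$ and $r(\omega)$ stay fixed, $S(\mathcal Y,\omega)$ is continuous in $\mathcal Y$, because it is built from maxima and minima over fixed sets. So the rewards of all other states are continuous at the tie. The same holds for $a$ and $b$ if a heavier state lies between them.

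Suppose that no heavier state lies between them. Let $i$ be the nearest heavier state to the left of $a$, and $j$ the nearest heavier state to the right of $b$. Let $\rho=h/\min\{\mathcal Y(i),\mathcal Y(j)\}$. Let $m_1,m_2,m_3$ be the maxima of $\mathcal Y/h$ on the intervals $(i,a)$, $(a,b)$, $(b,j)$, where an empty interval has maximum zero. The one-sided limits of the rewards are as follows.

| | reward at $a$ | reward at $b$ |
|---|---|---|
| $a$ heavier | $4(a-i)(j-a)+2\rho-m_1^2-1$ | $4(b-a)(j-b)+2-m_2^2-m_3^2$ |
| $b$ heavier | $4(a-i)(b-a)+2-m_1^2-m_2^2$ | $4(b-i)(j-b)+2\rho-1-m_3^2$ |

Each of the two states gains the same amount from being the heavier one, namely
$$J=4(a-i)(j-b)+2\rho+m_2^2-3\ge1.$$
The state that becomes heavier as $\theta$ grows is the one that is more likely under $\mathcal D$. So $\psi$ jumps up by $J\,|\mathcal D(a)-\mathcal D(b)|$. Integrating (11) now proves (8) under our temporary assumption.

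**Arbitrary distributions.** Every distribution $\mathcal Y$ is a limit of distributions $\mathcal Y_j$ that have distinct positive entries and induce the same "heavier" order. Along any such sequence, $S(\mathcal Y_j,\omega)\to S(\mathcal Y,\omega)$ if $\mathcal Y(\omega)>0$, and $S(\mathcal Y_j,\omega)\ge2=S(\mathcal Y,\omega)$ otherwise.

Choose such sequences $\mathcal X_j\to\mathcal X$ and $\mathcal D_j\to\mathcal D$. Given $\mathcal X_j$, simultaneous ties occur only when $\mathcal D_j$ lies on one of finitely many hyperplanes, which we avoid. Since rewards are bounded,
$$\mathcal D_j\cdot S(\mathcal D_j)\to\mathcal D\cdot S(\mathcal D),\qquad \liminf_j\ \mathcal D_j\cdot S(\mathcal X_j)\ge\mathcal D\cdot S(\mathcal X).$$
Thus (8) passes to the limit. ∎

### 5.2 Finding the Five Queries

The decision maker can always find his best choice by scanning the report. For structured reports he can do much better.

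**Corollary 1.** *The reward $S(\mathcal X,\omega)$ and an optimal choice of queries can be computed with $O(\log n)$ maximizations of $\mathcal X$ over intervals. It is enough to know $\mathcal X$ up to a positive factor.*

*Proof.* Binary search finds $\ell(\omega)$ and $r(\omega)$, and two more maximizations find $\alpha$ and $\beta$. The contract uses only comparisons and ratios. ∎

Consider a race with $m$ contestants, and a forecast $\mathcal X(\pi)\propto\prod_iM_{i,\pi(i)}$ given by a nonnegative rational matrix $M$. Its normalizing constant is the permanent of $M$, which is #P-hard to compute [10]. The logarithmic rule, the quadratic rule and rule (1) all involve this constant.

Now order the rankings lexicographically. Every interval is a union of $O(m^2)$ sets, each obtained by fixing a prefix of the ranking. Maximizing $\mathcal X$ over one such set is an assignment problem. So our reward can be computed exactly in time polynomial in the size of $M$.

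## 6 Final Remarks

A scoring rule can be enforced with a constant number of queries and no trusted coin, provided that the burden of proof is on the payer. Five entries let him prove that he owes no more than the correct reward. Under every strictly proper, individually rational rule, the expert sometimes needs $\sqrt n/3$ entries to prove that she is owed no less.

Our rule has some costs. It is discontinuous, and its truthfulness assumes that the decision maker finds his best choice, although a mistake can only raise the reward. After rescaling rewards to $[0,1]$, the guarantee (8) is of order $\|\mathcal D-\mathcal X\|_1^2/n^4$, compared with $\|\mathcal D-\mathcal X\|_2^2/n$ for (1). We leave open how strong the incentives can be with constantly many queries, and whether three or four queries suffice.

## Appendix

### A Proof of Proposition 1

Suppose that such a contract exists, and apply Section 3.2 with $k=2$ and $s=30$. By (3), $W\ne\emptyset$ and $|T\setminus U|\le2$.

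We first show that $\lambda\le0$. Fix $\nu$ and $d\in U$. Now $f^\nu$ and $e_d^\nu$ are nonpositive, so Lemma 4 gives $\tau\,dA^\nu/d\tau\ge\lambda$ on almost every line $\bar x-\tau\delta_d$. The same lemma shows that $A^\nu=\sigma^\nu+f^\nu$ stays bounded as $\tau\to0$. Hence $\lambda\le0$.

Adding the two properness inequalities for a pair of distributions shows that
$$\theta\mapsto v\cdot S(\mathcal X+\theta v)\ \text{ is strictly increasing whenever }v\ne0\text{ and }|v|=0. \tag{12}$$
We will contradict (12) on $B^0$. The identities for the $g_a$ that we use for this involve fewer than $s$ coordinates. They therefore hold almost everywhere on $B^0$, where $g_a=S_a$.

Join distinct $d,d'\in U$ by an edge if $\partial_dg_{d'}\ne0$. By Lemma 3 this relation is symmetric, and the neighbors of $d$ lie in $Q_d$. Call $d\in U$ *exceptional* if $d\notin Q_d$. An exceptional state has at most two neighbors, and any other state has at most one.

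Any two exceptional states $d,d'$ are adjacent. Otherwise $g_d-g_{d'}$ would be constant in direction $\delta_d-\delta_{d'}$, contrary to (12). So there are at most three exceptional states, and their components contain at most nine states in all. The remaining states of $U$, at least nineteen in number, form at least ten components of size at most two. At most four of these meet $\bigcup_{a\in T\setminus U}Q_a$. Let $C$ and $C'$ be two that do not.

For $d\in C$ we have $\partial_dg_a=0$ whenever $a\notin C$. Lemma 3 then gives
$$\lambda=\sum_{a\in C}x_a\partial_dg_a=\sum_{a\in C}x_a\partial_ag_d.$$
Thus multiplying the coordinates in $C$ by a factor $\eta$ adds $\lambda\ln\eta$ to $g_d$. Also, $g_d$ does not depend on the coordinates in $C'$. The same statements hold with $C$ and $C'$ exchanged.

For $\mathcal X\in B^0$, take $v=\mathcal X(\cdot\mid C)-\mathcal X(\cdot\mid C')$. For almost every $\mathcal X$ and almost every small $\theta>0$,
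$$v\cdot S(\mathcal X+\theta v)-v\cdot S(\mathcal X)=\lambda\ln\Big(1+\frac{\theta}{\mathcal X(C)}\Big)-\lambda\ln\Big(1-\frac{\theta}{\mathcal X(C')}\Big)\le0.$$
This contradicts (12). ∎
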